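\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{center}
{\LARGE\bfseries Logarithmic Layer Width Is Necessary and\\[2pt] Sufficient for Polynomial Overhang\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A stack of $N$ identical frictionless blocks can overhang a table by order $N^{1/3}$, but by only order $\log N$ if it is spinal, that is, if its outermost block is held up by one block per layer. The known stacks of polynomial overhang have layers of polynomially many blocks. We locate the transition between these regimes. With at most $k\le\log N$ blocks per layer, the maximum overhang is $2^{\Theta(k)}\log N$, so it grows exponentially with the width. Polynomial overhang is possible if and only if $k=\Omega(\log N)$. For every $\delta>0$, width $O(\log N)$ already gives overhang $N^{1/3-\delta}$, and width $N^\delta$ gives the optimal order $N^{1/3}$. The upper bound, $O(9^k\log N)$, allows point weights, several blocks on the table, and counterweights of any width. The constructions use only ordinary blocks, with one block on the table, and follow the pattern of Bennett's reversible computation. They work at every relative stability margin $\eta<1/2$. Since single-root stacks with $\eta\ge1/2$ are known to be columns, $1/2$ is the exact margin at which their overhang falls from order $N^{1/3}$ to order $\log N$.
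\end{abstract}

\noindent{\small\textbf{Keywords:} Maximum overhang problem, Layer profiles, Non-spinal stacks, Stability margin, Reversible pebbling\par}

\section{Introduction}
\label{sec:intro}

The maximum overhang problem asks how far $N$ identical frictionless blocks of unit length can be made to reach beyond the edge of a table. With one block per layer, the answer is the harmonic value $\frac12H_N\sim\frac12\ln N$, where $H_N=\sum_{i\le N}1/i$. Counterweights on a single column raise this to $\ln N+O(1)$~\cite{hall,pz}. Without restrictions, the answer has order $N^{1/3}$, by the parabolic stacks of Paterson and Zwick~\cite{pz} and the upper bound $6N^{1/3}$ of Paterson, Peres, Thorup, Winkler, and Zwick~\cite[Theorem~2.3]{pptwz}.

These results concern the two ends of a range. A column has one block in each layer, whereas a parabolic stack is a solid wall whose upper layers contain about twice as many blocks as the overhang is long. The stacks in between are central to the recent work of Zha, Zhuang, and Chang~\cite{zzc}. They divide the problem according to the \emph{layer profile}, the number of blocks in each layer, and prune the resulting subproblems with an analytic bound for a single supporting column. They ask what can replace this bound once optimal stacks cease to be spinal~\cite[Open Problem~3]{zzc}. This raises a basic question: how much overhang is possible with $k$ blocks per layer?

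A contiguous row of $k$ blocks can hold a counterweight at distance $k$, which suggests an overhang of order $k\log N$. We show that the dependence on $k$ is exponential. Ignoring their weight for a moment, blocks that spread a force over an interval can be turned upside down to gather it again. A stack can therefore spread part of its load, leave some of it in two distant columns, and gather the rest. The layers that do this act as one long block. Above them the intermediate columns have disappeared, so the same width is available again. Repeating this idea recursively multiplies the length at each level and only adds to the width.

\subsection{Related Work}

\paragraph{Overhang and Mass Movement.}
Paterson and Zwick introduced support sets and loaded stacks and proved that the loaded-spine optimum satisfies $\ln N-1.313<S^*(N)<\ln N+1$~\cite[Theorems~3.6 and~3.8]{pz}. We borrow their use of diffusion to spread a force and of towers to realize integer loads. The view of contact forces as masses that are rearranged from layer to layer comes from~\cite{pptwz}; related toppling problems on graphs are studied in~\cite{fpr}. The bounds in these two papers count moves and do not depend on the number of blocks in a layer. Zha, Zhuang, and Chang~\cite{zzc} determined the spinal optima for $4\le N\le19$ and formulated the stability margin $\eta$ used here. They also showed that for $\eta\ge1/2$ every stack with one block on the table is a column~\cite[Section~3.3]{zzc}. We know of no earlier logarithmic upper bound for two or more supporting blocks per layer, and of no earlier polynomial lower bound at a fixed positive margin.

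\paragraph{Reversible Pebbling.}
Our recursion is modeled on Bennett's reversible simulation~\cite{bennett}, which computes forward, stores a checkpoint, and undoes the intermediate work. In the associated game on a path, $k$ pebbles reach distance exactly $2^k-1$~\cite{lv,ltv}, and the same reach governs the East model~\cite{cdg}. The proof of our upper bound uses an idea from this setting: while one pebble is held elsewhere, a region has only $k-1$ at its disposal. The pebbling results themselves do not apply to stacks. Forces are divisible and their moments must balance, and the weight of the blocks destroys reversibility. Indeed, a single column can already travel arbitrarily far.

\subsection{Main Contributions and Paper Organization}

We prove four results.
\begin{enumerate}
\item \textbf{A bound for every width:} If at most $k$ blocks per layer support the outermost block, the overhang is at most $2\cdot9^k\log_2(2N)+\frac12$ (Theorem~\ref{thm:upper}).
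\item \textbf{Exponential gain from width:} For $k$ up to a constant multiple of $\log N$, stacks with at most $k$ blocks per layer reach $\frac1{40}2^{k/2}\log_2N$ (Theorem~\ref{thm:main}(i)).
\item \textbf{Nearly optimal overhang at logarithmic width:} For $2\log_2N\le k\le N$, they reach $\Omega(N^{1/3-O(1/\log(k/\log N))})$ (Theorem~\ref{thm:main}(ii)).
\item \textbf{The critical stability margin:} Both constructions work for every $\eta<1/2$, which is the largest possible range for single-root stacks (Corollary~\ref{cor:margin}).
\end{enumerate}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:upper} gives the upper bound, and Section~\ref{sec:construction} gives the construction. Section~\ref{sec:main} combines them, and Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:proofs} contains the three longer proofs. No proof uses a computer.

\section{Problem Formulation}
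\label{sec:model}

This section defines the two classes of stacks that we compare and the quantity that the upper bound controls. Throughout, $\log$ denotes the logarithm to base~$2$, and $\delta_x$ is the unit mass at $x$.

\subsection{Physical Model, Stability Margin, and Layer Width}

We use the planar model of~\cite{zzc}. A block with center $X$ has unit weight, covers the interval $[X-\frac12,X+\frac12]$, and lies in one of the layers $1,\dots,H$. Centers in the same layer are at least $1$ apart. The table covers $(-\infty,0]$ below layer~$1$, and the overhang is the largest value of $X+\frac12$. The \emph{width} of a stack is the largest number of blocks in a layer; these blocks need not be adjacent. A stack is \emph{single-root} if layer~$1$ has one block.

For a margin $\eta\in[0,1)$, put $w:=(1-\eta)/2$ and call $[X-w,X+w]$ the \emph{core} of the block. A contact force is vertical and compressive. It is \emph{admissible} if it acts between blocks of consecutive layers at a point of both cores, or between the table and a block of layer~$1$ at a point $x\le-\eta/2$ of its core. A stack is \emph{$\eta$-stable} if finitely many admissible forces put every block in force and moment equilibrium, and \emph{balanced} if it is $0$-stable. A \emph{loaded} stack may also have nonnegative point weights attached to its blocks. We study two suprema of the overhang:
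\begin{itemize}
\item $z_k(N,\eta)$, over single-root $\eta$-stable stacks of $N$ blocks and width at most $k$;
\item $\overline z_k(N)$, over all balanced loaded stacks of total weight $N$ and width at most $k$.
\end{itemize}
The harmonic stack at margin $\eta$ has overhang $wH_N$, so
\begin{equation}
\label{eq:harmonic}
wH_N\le z_k(N,\eta)\le\overline z_k(N).
\end{equation}

The \emph{support set} of a stack consists of the lowest block that attains the overhang and, recursively, all blocks on which its members rest. The remaining blocks act on the support set only through downward forces, which can be replaced by point weights~\cite[Lemma~2.6]{pz}. A bound for loaded stacks of width $k$ and weight at most $N$ therefore covers every $N$-block stack whose support set has width $k$. The case $k=1$ is that of spinal stacks.

\subsection{Slabs and the Transfer Function}

A \emph{slab} is a sequence of layers $s+1,\dots,t$ together with finitely supported nonnegative measures $\mu_s,\dots,\mu_t$ and finitely supported signed measures $\sigma_{s+1},\dots,\sigma_t$. For each layer $u$, we require decompositions over its blocks $B$,
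\[
\mu_{u-1}=\sum_B\mu_B^-,\qquad \mu_u=\sum_B\mu_B^+,\qquad \sigma_u=\sum_B\sigma_B,
\]
in which each term is supported on $B$ and $\mu_B^++\sigma_B-\mu_B^-$ has zero mass and zero first moment. A balanced loaded stack is a slab with $s=0$ and $t=H$: the measure $\mu_u$ lists the upward forces on layer $u+1$, and $\sigma_u$ lists the weights in layer $u$. We allow signed weights so that a slab can be \emph{inverted}, by reversing the order of its layers and changing the sign of every $\sigma_u$.

Define
\[
\nu_{s,t}:=\mu_t-\mu_s+\sum_{s<u\le t}\sigma_u,\qquad
\Phi_{s,t}(x):=\int(y-x)_+\,d\nu_{s,t}(y),\qquad
V_{s,t}(Z):=\sum_{s<u\le t}|\sigma_u|(Z).
\]
The \emph{transfer} $\Phi_{s,t}(x)$ is the total bending moment that the blocks of the slab carry across the vertical line at $x$. It is additive over layers and changes sign under inversion. A block that does not contain $x$ contributes nothing, because $(y-x)_+$ is affine on it. If $f$ is continuous, piecewise linear, and compactly supported, and its slope jumps by $c_i$ at $x_i$, then $f(y)=\sum_ic_i(y-x_i)_+$, and hence
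\begin{equation}
\label{eq:test}
\int f\,d\nu_{s,t}=\sum_ic_i\,\Phi_{s,t}(x_i).
\end{equation}

\section{Structural Results for Narrow Stacks}
\label{sec:upper}

This section shows that a narrow stack can carry a moment across a long window only by placing a proportional amount of weight inside the window.

\begin{lemma}[Transfer Inequality]
\label{lem:transfer}
Let $k\ge0$ and $Z:=[x-9^k+1,\;x+9^k-1]$. Consider a slab in which at most $k$ blocks of each layer meet $Z$, and suppose that $\mu_s(Z)=0$ or $\mu_t(Z)=0$. Then
\[
|\Phi_{s,t}(x)|\le9^k\,V_{s,t}(Z).
\]
\end{lemma}

The bound does not depend on the number of layers. Appendix~\ref{app:transfer} proves it by placing five smaller windows inside $Z$ and cutting the slab at the layers in which all $k$ blocks meet one of them.

\begin{theorem}[Width Bound]
\label{thm:upper}
In a balanced loaded stack of width at most $k$ and total weight at most $N$, the weight at positions $x\ge2i\cdot9^k$ is at most $2^{-i}N$ for every integer $i\ge0$. Its overhang is at most
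\[
2\cdot9^k\log(2N)+\tfrac12 .
\]
\end{theorem}

\begin{proof}
Let $G(x)$ be the weight in $[x,\infty)$, and put $r:=9^k$. For $x\ge r$, the window of Lemma~\ref{lem:transfer} lies in $(x-r,x+r)$, where the table exerts no force. Since $\mu_H=0$ and $\mu_0$ is supported on $(-\infty,0]$,
\[
r\,G(x+r)\le\Phi_{0,H}(x)\le r\bigl(G(x-r)-G(x+r)\bigr).
\]
Thus $G(x+r)\le G(x-r)/2$, and $G(2ir)\le2^{-i}N$ follows. A block with center at least $2ir$ gives $G(2ir)\ge1$, and hence $i\le\log N$. Every center is therefore smaller than $2r(\log N+1)$.
\end{proof}

\section{Recursive Levers and Stack Construction}
\label{sec:construction}

This section builds narrow stacks from the table upward. Fix $\eta\in[0,1/2)$ and put
\[
\gamma:=w-\tfrac14\in(0,\tfrac14],\qquad K:=\lceil5/\gamma^2\rceil+1\ge81 .
\]
We call the integers \emph{sites}. A \emph{load} is a finitely supported function $m\colon\Z\to[0,\infty)$, where $m(x)$ is the force passed at $x$ between the layers already built and those still to come. We write $\Delta_x:=\delta_{x-1}-2\delta_x+\delta_{x+1}$.

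\subsection{Elementary Steps}

A \emph{step} is a group of twelve layers. It is specified by finite sets $O,O'\subset\Z$, the sites occupied below and above it, and a nonempty integer interval $[u,v]\subseteq O\cap O'$. We require that $u-1$ and $v+1$ belong to $O\cup O'$ and that $O$ and $O'$ agree at all other sites. Each $x\in O\cup O'$ has a column of blocks, whose block in layer $i$ has center $x+s_i/4$, where
\begin{equation}
\label{eq:signs}
(s_1,\dots,s_{12}):=(+1,-1,\;+1,-1,\;-1,+1,\;-1,+1,\;+1,-1,\;+1,-1).
\end{equation}
A column in $O\cap O'$ uses all twelve layers. Table~\ref{tab:ends} gives the layers used by the two end columns. Blocks of one layer have the same shift, so they do not overlap, and the width is at most $|O\cup O'|$. Let $\beta(x)$ be the number of blocks in column $x$, with $\beta(x)=0$ outside $O\cup O'$.

\begin{table}[ht]
\centering
\caption{Layers used by the end columns of a step. The number in parentheses is the layer of the \emph{junction block}, the only block of the column that exchanges forces with a neighboring column.}
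\label{tab:ends}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
Column & in $O\cap O'$ & only in $O'$ & only in $O$\\
\midrule
$u-1$ & $1$--$12$ $(6)$ & $11$--$12$ $(11)$ & $1$--$6$ $(6)$\\
$v+1$ & $1$--$12$ $(7)$ & $7$--$12$ $(7)$ & $1$--$2$ $(2)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Step Equilibrium]
\label{lem:step}
Let $p\ge1$, let $a_u,\dots,a_v\in[-p,p]$, and let $m,m'$ be loads with supports $O,O'$ such that
\begin{equation}
\label{eq:step}
m'=m+\sum_{x=u}^{v}a_x\Delta_x-\beta .
\end{equation}
Suppose that all nonzero values of $m$ and $m'$ are at least $4/\gamma$ and that $m\ge5p/\gamma^2$ on $[u,v]$. If $m$ acts upward on the first layer and $m'$ acts downward on the last, then admissible contact forces put every block of the step in equilibrium.
\end{lemma}

Appendix~\ref{app:step} gives the forces explicitly. We call the numbers $a_x$ the \emph{amounts} of the step. Positive amounts spread the load and negative amounts gather it. The site $x$ lies in the core of every block of its column, so steps can be placed on one another.

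\subsection{Piles and Levers}

For bookkeeping, we divide loads into \emph{piles}. A pile stays at one site and has a real \emph{content}. A site is occupied when some pile exists there, and its load is the sum of the contents of those piles. Moving content between piles at the same site, between two steps, has no physical effect.

Fix an integer $b\ge2$, and put $R:=3Kb^2$. A \emph{lever} of level $j\ge1$ with center $c$ is a sequence of steps with its own piles $P_i$ at the sites $c+ib^{j-1}$, for $|i|\le b$. It communicates with three outside piles, its \emph{ports}, at $c$ and $c\pm b^j$. The central port exists throughout the lever. A side port either exists throughout, or is created or removed at the midpoint of the lever.

A lever consists of \emph{sweeps}. For $j=1$, a sweep of radius $s$ is one step with $[u,v]=[c-s,c+s]$, whose amounts act on the piles $P_i$. For $j\ge2$, it consists of $2s+1$ consecutive levers of level $j-1$, with ports $(P_{i-1},P_i,P_{i+1})$ for $i=-s,\dots,s$ in this order. The sweeps form four phases.
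\begin{enumerate}
\item \textbf{Spreading:} for $r=1,\dots,b$, repeat the sequence of radii $0,1,\dots,r-1$ exactly $K$ times.
\item \textbf{Loading:} $R$ sweeps of radius $b-1$.
\item \textbf{Correcting:} $R$ sweeps of radius $b-1$.
\item \textbf{Gathering:} the radii of phase~1 in reverse order.
\end{enumerate}
The midpoint lies between phases~2 and~3. The pile $P_0$ exists from the start of the lever to its end. For $r\ge1$, the piles $P_{\pm r}$ are created in the first sweep of radius $r-1$ and removed in the last. For $j=1$, this happens during the step itself. For $j\ge2$, it happens at the midpoint of the sublever of which the pile is a port. A pile that is created or removed between steps thus shares its site with a pile that persists, so the occupied sites change only in the way that steps permit.

Once the lifetimes of the outermost ports and of any other outside piles are fixed, these rules determine every block, independently of the amounts. We call this the \emph{schedule}. Each block of column $x$ is \emph{charged}, by any fixed rule, to one pile that exists at $x$ at the beginning or end of its step, and lowers the content of that pile by~$1$. The loads then obey~\eqref{eq:step}. Schedules have three properties.

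\paragraph{Width.}
Only one lever of each level runs at a time, and each uses $2b-2$ sites besides those of its ports. A step inside a lever of level $j$ therefore uses at most $2j(b-1)$ sites besides those of the three ports and of other outside piles.

\paragraph{Symmetry.}
The sequence of radii is a palindrome. By induction on $j$, the lifetimes of the piles of a lever and its sublevers are invariant under simultaneous reflection about $c$ and reversal of time. This operation exchanges creation at one end of a step with removal at the other, which preserves the block counts in Table~\ref{tab:ends}. Hence, if no outside pile lies at $c\pm y$, where $0<y<b^j$, the columns $c+y$ and $c-y$ receive equally many blocks during the lever.

\paragraph{Size.}
A lever has at most $J:=8Kb^2$ sweeps, and hence at most $M:=2bJ=16Kb^3$ immediate sublevers. Let $T_j$ be the number of steps in a lever of level $j$. Let $E_j$ be the largest possible total charge to its piles and those of its sublevers at all levels, with $E_0:=0$. Then $T_1\le J$, $T_j\le MT_{j-1}$, and $E_j\le12(2b+1)T_j+ME_{j-1}$, so
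\begin{equation}
\label{eq:size}
T_j\le JM^{j-1},\qquad E_j\le15jM^j .
\end{equation}

The next proposition says that a lever acts on its ports like one term $a\Delta_c$ stretched by the factor $b^j$, apart from fixed losses. Put $q_j:=45jKM^j$.

\begin{proposition}[Lever Action]
\label{prop:lever}
For a lever of level $j$ in a fixed schedule, there are numbers $\lambda_-,\lambda_0,\lambda_+\ge0$ with sum at most $E_j$ such that, for all real $q\ge q_j$ and $a\in[-q,q]$, the lever can be run as follows.
\begin{enumerate}
\item[(i)] \textbf{Exchanges:} It takes $5q$ from the central port at its start, gives the signed quantities $a-\lambda_-$ and $a-\lambda_+$ to the left and right ports at its midpoint, and returns $5q-2a-\lambda_0$ to the central port at its end.
\item[(ii)] \textbf{Contents:} Every pile of the lever and its sublevers holds at least $4/\gamma$ from its creation until its removal, at which it is emptied exactly.
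\item[(iii)] \textbf{Amounts:} For every step there is $p\ge1$ such that all amounts lie in $[-p,p]$ and every site of $[u,v]$ starts the step with a pile holding at least $5p/\gamma^2$.
\end{enumerate}
\end{proposition}

We call $q$ the \emph{capacity} and $a$ the \emph{amount} of the lever. The proof, in Appendix~\ref{app:lever}, rests on the fact that all charges are known in advance: the correcting phase gives each pile exactly what it needs to vanish during gathering.

\subsection{Integer Loads and Complete Stacks}

A column can be ended by a vertical tower only if its load is an integer. The symmetry of the schedule provides this.

\begin{lemma}[Integer Long Move]
\label{lem:move}
Let $L:=b^j$, and let $F\subset L\Z$ be a set of four sites that contains $c$ and $c\pm L$. Let $m$ be an integer load supported in $F$, with all nonzero values at least $q_j$ and with $q:=m(c)/6\ge q_j$. Then a sequence of steps of width at most $2j(b-1)+4$ is in equilibrium between $m$ and an integer load $m'$ supported on $\operatorname{supp}m\cup\{c\pm L\}$, where
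\[
\bigl\|m'-m-q(\delta_{c-L}-2\delta_c+\delta_{c+L})\bigr\|_\infty\le q_j/100 .
\]
\end{lemma}

\begin{proof}
Represent $m$ by one outside pile per occupied site, and run a lever of level $j$ with center $c$ and capacity $q$. A missing side port is created at the midpoint. Since $m'(c+L)$ equals $a$ plus a quantity independent of $a$, we can choose $a\in(q-1,q]$ to make it an integer. By~\eqref{eq:size}, the error at each site is at most $2+E_j+12T_j\le20jM^j\le q_j/100$. In particular, the outside piles always hold at least $0.99q_j\ge4/\gamma$. By Proposition~\ref{prop:lever}, Lemma~\ref{lem:step} applies to every step.

Multiply~\eqref{eq:step} by $x-c$ and sum over all sites and steps. The terms $\Delta_x$ contribute zero, and the blocks in columns with $|x-c|<L$ cancel by symmetry. All other columns lie in $L\Z$, so $\sum_x(x-c)m'(x)\in L\Z$. The load at the fourth site of $F$ changes only through charges and remains an integer. Hence $m'(c-L)$ is an integer. The total load decreases by the number of blocks used, so $m'(c)$ is an integer as well.
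\end{proof}

\begin{proposition}[Narrow Stacks]
\label{prop:stacks}
Let $C_0:=72000K^2$, and let $b\ge2$ and $j\ge1$ be integers. If $k\ge2j(b-1)+4$ and $N\ge(C_0b^3)^j$, then
\[
z_k(N,\eta)\ge b^j\max\left\{1,\;\log_{10}\frac{N}{(C_0b^3)^j}\right\}.
\]
\end{proposition}

\begin{proof}
Put $L:=b^j$, and note that $100q_j=4500jK(16Kb^3)^j\le(C_0b^3)^j$. Suppose that the current load is $n\delta_c$, with $c\in L\Z$ and an integer $n\ge100q_j$. Apply Lemma~\ref{lem:move} four times with center $c$ and then once with center $c-L$. Without errors, the resulting loads at $c-2L$, $c-L$, $c$, $c+L$ would be
\[
\frac{n}{972}\,(65,\;260,\;257,\;390).
\]
An error-free move is a linear map with nonnegative coefficients that preserves total load, so it does not enlarge earlier errors in the $\ell^1$ norm. The accumulated error is thus at most $5\cdot4q_j/100\le n/500$. Before each move, all nonzero error-free loads are at least $n/6$, so the hypotheses of Lemma~\ref{lem:move} hold each time.

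Continue the four columns by vertical towers of blocks centered at their sites. Each layer lowers each positive load by~$1$, and a tower ends when its integer load reaches zero. When the three left towers have ended, the load is $n'\delta_{c+L}$, with an integer $n'\ge130n/972-n/500\ge n/10$.

Start from $N\delta_0$, perform this round $t:=1+\lfloor\log_{10}(N/(100q_j))\rfloor$ times, and finish with one tower. The first layer has one block. After translation by $-\eta/2$, the force $N$ under it is an admissible table force. All blocks are in equilibrium and no load remains at the top, so there are exactly $N$ blocks. The overhang is at least $tL$.
\end{proof}

Every contact that carries a force in these stacks has positive length, so they are also balanced in the model of~\cite{pz}, which excludes point contacts.

\section{Width and Margin Thresholds}
\label{sec:main}

Choosing $b$ and $j$ in Proposition~\ref{prop:stacks} gives the main result.

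\begin{theorem}[Overhang as a Function of Width]
\label{thm:main}
For every $\eta\in[0,1/2)$ there is a constant $A$ such that the following hold for all integers $N\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(i)] \textbf{Up to logarithmic width:} If $k\le(\log N)/A$, then
\[
\tfrac1{40}\,2^{k/2}\log N\;\le\;z_k(N,\eta)\;\le\;\overline z_k(N)\;\le\;5\cdot9^k\log N .
\]
The last two inequalities hold for every $k$.
\item[(ii)] \textbf{From logarithmic width on:} If $2\log N\le k\le N$, then
\[
\tfrac14\,N^{1/3-A/\log(k/\log N)}\;\le\;z_k(N,\eta)\;\le\;6N^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and from the bound $6N^{1/3}$ for all balanced $N$-block stacks~\cite[Theorem~2.3]{pptwz}. Put $A:=2\log(8C_0)$.

For the lower bound in~(i), the case $k\le5$ follows from~\eqref{eq:harmonic}, because $wH_N\ge\frac14\ln N$. For $k\ge6$, take $b=2$ and $j=\lfloor(k-4)/2\rfloor$. Then $(8C_0)^j\le\sqrt N$, and Proposition~\ref{prop:stacks} gives
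\[
z_k(N,\eta)\ge2^{(k-5)/2}\cdot\tfrac12\log_{10}N\ge\tfrac1{40}2^{k/2}\log N .
\]

For~(ii), put $\kappa:=k/\log N\in[2,N]$. If $\log\kappa\le A$, the claim again follows from~\eqref{eq:harmonic}. Otherwise take
\[
j:=\left\lceil\frac{\log N}{\log\kappa}\right\rceil\le\frac{2\log N}{\log\kappa},\qquad
b:=\left\lfloor\bigl(N^{1/j}/C_0\bigr)^{1/3}\right\rfloor .
\]
Since $8C_0\le\sqrt\kappa\le N^{1/j}\le\kappa$, we have $2\le b\le\kappa$ and $(C_0b^3)^j\le N$. Moreover, $2j(b-1)+4\le4jb\le8k/\log\kappa\le k$. Proposition~\ref{prop:stacks} gives
\[
z_k(N,\eta)\ge b^j\ge N^{1/3}(8C_0)^{-j/3}\ge N^{1/3-A/\log\kappa}.\qedhere
\]
\end{proof}

\begin{corollary}[Width Threshold]
\label{cor:width}
Fix $\eta\in[0,1/2)$, let $k=k(N)$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] For $k\le\log N$, we have $z_k(N,\eta)=2^{\Theta(k)}\log N$ up to constant factors.
\item[(ii)] $z_k(N,\eta)=N^{\Omega(1)}$ if and only if $k=\Omega(\log N)$.
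\item[(iii)] For every $\delta>0$, some width $k=O(\log N)$ gives $z_k(N,\eta)\ge N^{1/3-\delta}$. If $k/\log N\to\infty$, then $z_k(N,\eta)=N^{1/3-o(1)}$.
\item[(iv)] If $k\ge N^\delta$ for a fixed $\delta\in(0,1]$, then $z_k(N,\eta)=\Theta(N^{1/3})$.
\item[(v)] The support set of every $N$-block stack of maximum overhang has width at least $\frac13\log_9N-O(\log\log N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $z_k$ is nondecreasing in $k$. Parts~(i) and~(ii) therefore follow from Theorem~\ref{thm:main}(i), with the lower bound applied at width $\min\{k,\lfloor(\log N)/A\rfloor\}$. Parts~(iii) and~(iv) follow from Theorem~\ref{thm:main}(ii); in~(iv), $N^{A/\log(k/\log N)}\le2^{2A/\delta}$ for large $N$. For~(v), apply Theorem~\ref{thm:upper} to the loaded support set, whose overhang is $\Omega(N^{1/3})$.
\end{proof}

\begin{corollary}[Critical Stability Margin]
\label{cor:margin}
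For fixed $\eta\in[0,1)$, the maximum overhang of a single-root $\eta$-stable stack of $N$ blocks is $\Theta(N^{1/3})$ if $\eta<1/2$ and $\Theta(\log N)$ if $\eta\ge1/2$.
\end{corollary}

\begin{proof}
The first case is Corollary~\ref{cor:width}(iv) with $k=N$. In the second case, the maximum equals $wH_N$~\cite[Section~3.3]{zzc}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Logarithmic overhang persists for every fixed number of supporting blocks per layer, but its coefficient grows exponentially with that number. The overhang becomes polynomial at width of order $\log N$, and its exponent approaches $1/3$ as soon as the width is a large multiple of $\log N$. Neither wide walls nor forces near the corners of blocks are needed for the order $N^{1/3}$. These results are asymptotic: our constants are too large to help with the certificates near $N=20$ sought in~\cite{zzc}.

\paragraph{Open Problems.}
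\begin{enumerate}
\item \textbf{The exponential base:} Theorem~\ref{thm:main}(i) places the growth factor per unit of width between $\sqrt2$ and $9$. We have not determined it.
\item \textbf{Width needed for the optimal order:} Each level of our recursion loses a constant factor, and we have not shown that this loss is unavoidable. Does overhang $\Omega(N^{1/3})$ require width $N^{\Omega(1)}$?
\end{enumerate}

\begin{appendices}

\section{Technical Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

\begin{proof}
We use induction on $k$. For $k=0$, no block contains $x$, so $\Phi_{s,t}(x)=0$. Let $k\ge1$. After inverting the slab if necessary, we may assume that $\mu_s(Z)=0$. Put $\rho:=9^{k-1}$ and
\[
x_i:=x+4i\rho,\qquad Z_i:=[x_i-\rho+1,\;x_i+\rho-1]\subseteq Z\qquad(-2\le i\le2).
\]
Call a layer \emph{full at $i$} if $k$ of its blocks meet $Z_i$, and \emph{full} if this holds for some $i$. A block that meets $Z_i$ lies in $[x_i-\rho,x_i+\rho]$, and these five intervals are disjoint. A layer is therefore full at no more than one index. We use two facts.
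\begin{enumerate}
\item[(a)] If layer $u$ is full at $i$, then no other block of that layer meets $Z$. The restrictions of $\mu_{u-1}$ and $\mu_u$ to $Z$ are thus supported in $[x_i-\rho,x_i+\rho]$.
\item[(b)] If none of the layers $u+1,\dots,v$ is full at $i$, and $\mu_u$ or $\mu_v$ vanishes on $Z_i$, then $|\Phi_{u,v}(x_i)|\le\rho V_{u,v}(Z_i)$, by the induction hypothesis.
\end{enumerate}

Let $f$, $g$, and $e$ be the piecewise linear functions that vanish outside $[x_{-2},x_2]\subseteq Z$ and interpolate the following values.
\[
\begin{array}{c|c|c}
&\text{values at }x_{-2},\dots,x_2&\text{slope jumps, multiplied by }4\rho\\\hline
f&(0,-1,1,-1,0)&(-1,3,-4,3,-1)\\
g&(0,1,1,1,0)&(1,-1,0,-1,1)\\
e&(0,0,1,0,0)&(0,1,-2,1,0)
\end{array}
\]
All three are bounded by $1$ in absolute value, and $0\le e\le g$. Moreover, $f(y)\ge\frac12$ for $|y-x|\le\rho$, and $f(y)\le0$ for $|y-x|\ge2\rho$.

Call a layer \emph{active} if the highest full layer at or below it exists and is full at $0$, and \emph{passive} otherwise. Divide the slab into maximal runs of active and of passive layers.

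\emph{Step 1 (passive runs).}
A passive run contains no layer full at $0$. Its first layer is either $s+1$ or full at some $i\ne0$, so the measure below it vanishes on $Z_0$. By~(b), the run contributes at most $\rho V_P$ to $|\Phi_{s,t}(x)|$, where $V_P$ is the sum of $|\sigma_u|(Z)$ over its layers.

\emph{Step 2 (the force entering an active run).}
Let $u,\dots,v$ be an active run, so that layer $u$ is full at $0$. Put $m:=\mu_{u-1}(Z)$ and $V_A:=V_{u-1,v}(Z)$. Let $V_P$ refer to the passive run immediately below, with $V_P:=0$ if there is none. Let $s'$ be the highest full layer below $u$, or $s':=s$ if there is none. In the first case, layer $s'$ is full at some $i\ne0$. In both cases, $\mu_{s'}(Z_0)=0$ and $\int f\,d\mu_{s'}\le0$.

The layers $s'+1,\dots,u-1$ belong to that passive run, and none is full. By~(a), $\mu_{u-1}(Z_i)=0$ for $i\ne0$. Hence~(b) applies to these layers for all five indices. Since the $Z_i$ are disjoint, identity~\eqref{eq:test} for $f$ gives
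\[
\frac m2\le\int f\,d\mu_{u-1}-\int f\,d\mu_{s'}
\le V_P+\frac1\rho\sum_i|\Phi_{s',u-1}(x_i)|\le2V_P .
\]
Thus $m\le4V_P$.

\emph{Step 3 (active runs).}
None of the layers $u,\dots,v$ is full at an index $i\ne0$, so~(b) gives $\sum_{i\ne0}|\Phi_{u-1,v}(x_i)|\le\rho V_A$. The slope of $g$ does not jump at $x_0$. Identity~\eqref{eq:test} for $g$ therefore gives
\[
\int g\,d\mu_v\le m+\tfrac54V_A .
\]
It follows that $\int e\,d\mu_{u-1}$ and $\int e\,d\mu_v$ both lie in $[0,m+\frac54V_A]$. Identity~\eqref{eq:test} for $e$ now gives
\[
\frac{|\Phi_{u-1,v}(x)|}{2\rho}\le\left(m+\tfrac54V_A\right)+V_A+\tfrac14V_A ,
\]
so $|\Phi_{u-1,v}(x)|\le8\rho V_P+5\rho V_A$.

Each passive run lies immediately below at most one active run. Summing over all runs, we obtain
\[
|\Phi_{s,t}(x)|\le9\rho\sum V_P+5\rho\sum V_A\le9^kV_{s,t}(Z).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{app:step}

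\begin{proof}
A block of column $x$ has core $[x-\gamma,x+\frac12+\gamma]$ if its shift is positive and $[x-\frac12-\gamma,x+\gamma]$ if its shift is negative. Consecutive blocks of column $x$ can therefore exchange forces anywhere in $[x-\gamma,x+\gamma]$. A positively shifted block of column $x$ and a negatively shifted block of column $x+1$ in an adjacent layer can exchange forces at both points $x+\frac12\pm\gamma$. We call two systems of forces \emph{equivalent} if they have the same total and the same first moment.

\emph{Step 1 (forces between columns).}
Put $a_x:=0$ outside $[u,v]$. Let $\theta_x$ be the signed measure on the two points $x+\frac12\pm\gamma$ that is equivalent to $a_x\delta_{x+1}-a_{x+1}\delta_x$. A unit force at $x$ or $x+1$ is equivalent to forces $\frac12\pm\frac1{4\gamma}$ at these points, so $\theta_x$ has total variation at most $p/\gamma$. It vanishes unless $u-1\le x\le v$.

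We let column $x$ exert the signed upward force $\theta_x$ on column $x+1$. Its positive part acts at a contact where column $x+1$ rests on column $x$, and its negative part at a contact where column $x$ rests on column $x+1$. Both parts are then compressive. By~\eqref{eq:signs}, layers $2$ and $7$ have negative shift and lie between layers of positive shift, and the reverse holds for layers $6$ and $11$. For $u\le x<v$, we can thus use the two contacts of column $x$ with the layer-$7$ block of column $x+1$. For $x=v$ and $x=u-1$, we use the two contacts of the junction block of the end column with column $v$ or $u$, respectively.

\emph{Step 2 (forces within columns).}
Column $x$ receives $\theta_{x-1}-\theta_x$ from its neighbors, which is equivalent to $(a_{x-1}-2a_x+a_{x+1})\delta_x$. Its shifts cancel in consecutive pairs, so its weight is equivalent to $\beta(x)\delta_x$. By~\eqref{eq:step}, the column as a whole is in equilibrium. Between two consecutive blocks of the column, let the upward force be the resultant of all other forces on the part of the column below. Every block is then in equilibrium. This force is admissible if its magnitude $F$ is positive and its moment $\tau$ about $x$ satisfies $|\tau|\le\gamma F$. The weights of the blocks contribute at most $\frac14$ to $|\tau|$.

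If $x\in[u,v]$, the forces from the neighbors have total variation at most $2p/\gamma$ and act within distance $\frac34$ of $x$. Since $p\ge1$ and $\gamma\le\frac14$,
\[
F\ge\frac{5p}{\gamma^2}-\frac{2p}\gamma-12\ge\frac{2p}{\gamma^2},\qquad
|\tau|\le\frac{3p}{2\gamma}+\frac14\le\frac{2p}\gamma\le\gamma F .
\]
If $x\notin[u,v]$, any forces from a neighbor act on the junction block and are equivalent to one force at $x$, so $|\tau|\le\frac14$. If the contact lies below the junction block, or there is no junction block, then $x\in O$ and $F\ge m(x)-12\ge1/\gamma$. If it lies above, then $x\in O'$ and $F\ge m'(x)\ge4/\gamma$. In both cases, $|\tau|\le\gamma F$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lever}}
\label{app:lever}

\begin{proof}
We use induction on $j$ and prove in addition that $\lambda_-+\lambda_0+\lambda_+$ equals the total charge to the piles of the lever and its sublevers. Put $p:=q/(Kb)$, so that
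\[
p\ge90jJM^{j-1}.
\]
In particular, $p\ge8/\gamma$, and $p\ge q_{j-1}$ if $j\ge2$. Every immediate sublever will be run with capacity~$p$.

\emph{Step 1 (losses).}
The \emph{loss} of $P_i$ consists of its own charges and, for $j\ge2$, of the appropriate term $\lambda_-$, $\lambda_0$, or $\lambda_+$ of every sublever that has $P_i$ as a port. Its total $\Lambda_i$ depends only on the schedule. The pile is a port of at most three sublevers per sweep, so~\eqref{eq:size} gives
\[
0\le\Lambda_i\le12T_j+3JE_{j-1}\le45jJM^{j-1}\le p/2 .
\]
For the present lever, define
\[
\lambda_\pm:=\sum_{i=1}^b\frac ib\,\Lambda_{\pm i},\qquad
\lambda_0:=\sum_{|i|\le b}\Bigl(1-\frac{|i|}b\Bigr)\Lambda_i .
\]
Each is at most $bp/2$. Their sum is $\sum_i\Lambda_i$, which is the total charge by induction.

Between sweeps, let the \emph{gross content} $\Gamma(i)$ be the content of $P_i$ plus the loss that it has incurred so far. A sweep of radius $s$ can be run with any amounts $a_{-s},\dots,a_s\in[-p,p]$, and it then adds $\sum_ia_i\Delta_i$ to $\Gamma$. This follows from~\eqref{eq:step} for $j=1$ and from the induction hypothesis for $j\ge2$. Initially, $\Gamma=5q\delta_0$.

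\emph{Step 2 (spreading and loading).}
In phase~1, every amount is $p$. Since
\[
\sum_{|i|\le s}\Delta_i=\delta_{s+1}-\delta_s+\delta_{-s-1}-\delta_{-s},
\]
the sweeps of radii $0,\dots,r-1$ carry one packet of size $p$ from $P_0$ to each of $P_r$ and $P_{-r}$. At the end of the phase, $\Gamma(i)=Kp$ for $i\ne0$ and $\Gamma(0)=3q$.

In each sweep of phase~2, take $a_i:=q(b-|i|)/R\le p$. In total this adds $q(\delta_{-b}-2\delta_0+\delta_b)$. At the midpoint, $P_{\pm b}$ gives $a-\lambda_\pm$ to the port at its site. We then have
\[
\Gamma(0)=q,\qquad\Gamma(i)=Kp\quad(0<|i|<b),\qquad\Gamma(\pm b)=Kp+q-a+\lambda_\pm ,
\]
and all these values are at least $Kp$.

\emph{Step 3 (correcting).}
The target of phase~3 is
\[
\Gamma^*(i):=Kp+\Lambda_i\quad(0<|i|\le b),\qquad\Gamma^*(0):=3q-2a-\lambda_0+\Lambda_0 .
\]
Here $\Gamma^*(0)\ge q-bp/2\ge Kp$. Both $\Gamma$ and $\Gamma^*$ have sum $5q-2a+\lambda_++\lambda_-$ and first moment $b(\lambda_+-\lambda_-)=\sum_ii\Lambda_i$. The function
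\[
h(i):=\sum_{l>i}(l-i)\,(\Gamma^*-\Gamma)(l)=\sum_{l<i}(i-l)\,(\Gamma^*-\Gamma)(l)
\]
therefore vanishes for $|i|\ge b$. Its second difference is $\Gamma^*-\Gamma$, so $\Gamma^*-\Gamma=\sum_{|i|<b}h(i)\Delta_i$. For $0\le i<b$,
\[
h(i)=\sum_{l=i+1}^{b}(l-i)\Lambda_l-(b-i)(q-a+\lambda_+).
\]
This is a difference of two nonnegative numbers, each at most $(2K+\frac12)b^2p\le Rp$. Hence $|h(i)|\le Rp$, and the second expression for $h$ gives the same bound for negative $i$. The amounts $a_i:=h(i)/R$, used in each of the $R$ sweeps, lead from $\Gamma$ to $\Gamma^*$.

\emph{Step 4 (gathering).}
In phase~4, every amount is $-p$, which brings the packets of phase~1 back in reverse order. When $P_i$ is removed, for $i\ne0$, its gross content is $\Lambda_i$ and it has incurred its whole loss. It is therefore empty. At the end, $\Gamma(0)=5q-2a-\lambda_0+\Lambda_0$, so $P_0$ holds $5q-2a-\lambda_0$, which it returns to the central port. This proves~(i).

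\emph{Step 5 (lower bounds on the contents).}
Call $P_{\pm r}$ \emph{exceptional} during the part of phase~1 with parameter $r$ and during the corresponding part of phase~4. An exceptional pile lies outside the radius of every sweep in that part, so it is never a central port and only receives or returns whole packets. From its creation until its removal, its gross content is at least $p$, so its content is at least $p/2$.

Every other existing pile starts each sweep with gross content at least $Kp$. In phases~1 and~4, this follows from the description by packets, since $\Gamma(0)$ is at least $3q$ and $\Gamma^*(0)$, respectively. In phases~2 and~3, it holds because $\Gamma$ moves along a segment whose endpoints satisfy the bound. Within a sweep, the amounts change a pile by at most $4p$, and it lends at most $5p$ at a time. Its content thus stays above $(K-10)p\ge p$. Since $p/2\ge4/\gamma$, part~(ii) follows for the piles $P_i$, and by induction for those of the sublevers.

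Finally, for $j=1$, the piles $P_i$ on $[u,v]$ are not exceptional and start the step with content at least $(K-\frac12)p\ge5p/\gamma^2$. This proves~(iii) for $j=1$, and the induction hypothesis gives it for $j\ge2$.
\end{proof}

\end{appendices}

\end{document}
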